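# Learning GARCH Models from Streaming Data in One Pass and Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to learn a GARCH$(p,q)$ model from a single trajectory that is read once. The quasi-likelihood of this model is non-convex, and the observations may have no finite variance. We give an algorithm whose memory and cost per observation are polynomial in the order and polylogarithmic in the sample size $n$. It needs only a finite fourth moment of the innovations and known positive bounds on the coefficients. Our non-asymptotic analysis shows that (i) its forecasts have polylogarithmic cumulative excess risk, (ii) it learns properly, returning a GARCH$(p,q)$ model with mean squared relative error $\tilde O(1/n)$ even when the parameter is not identifiable, and (iii) when the information grows linearly, its final estimate has the first-order expansion of quasi-maximum likelihood with remainder $\tilde O(1/n)$. The bounds require no stationarity, mixing, or warm start.

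## 1 Introduction

Many learning systems must forecast the uncertainty of a data stream as well as its level. That uncertainty usually changes over time, since large shocks tend to follow one another. The standard description of this effect is the GARCH model (Engle, 1982; Bollerslev, 1986), in which a hidden conditional variance depends on its own past and on past squared observations.

The corresponding problem for the conditional mean is well understood. ARMA models and linear dynamical systems can be learned in polynomial time, with finite-sample or regret guarantees (Anava et al., 2013; Hardt et al., 2018; Tsiamis & Pappas, 2023; Bakshi et al., 2023). These analyses use additive noise of a fixed scale. In a GARCH model the noise is multiplied by the hidden state. Stationary solutions then typically have power-law tails even with Gaussian innovations (Basrak et al., 2002), and the weights needed to stabilize a regression are the unknown variances themselves.

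The usual estimator is the global maximizer of the Gaussian quasi-likelihood, or QML estimator. Its asymptotic theory needs no moments of the data (Berkes et al., 2003; Francq & Zakoïan, 2004), but does not say how to find that maximizer. The closed-form estimator of Kristensen & Linton (2006) treats GARCH$(1,1)$ and needs a fourth moment of the data. Recursive estimators (Aknouche & Guerbyenne, 2006; Gerencsér & Orlovits, 2012; Werge & Wintenberger, 2022) have asymptotic analyses that rest on stationarity and on stability or local convexity conditions. To our knowledge, the following question has remained open:

> *Can GARCH models of arbitrary order be learned in polynomial time, as accurately as by QML, without a warm start or moment conditions on the data?*

**Contributions.** We answer yes, for coefficients in any known box $[a,1/a]$, and one pass over the data suffices.

- **Polylogarithmic regret.** Our forecasts are simultaneous upper confidence bounds for the hidden variance. Their cumulative excess risk is polylogarithmic in $n$, whether the process is stationary, integrated, or explosive.
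- **Proper learning without identifiability.** We reduce the non-convexity to one scalar, the Perron root of the variance recursion. A short sequence of convex quadratic programs then yields an accurate GARCH$(p,q)$ model.
- **Finite-sample efficiency.** One Gauss–Newton step, computed from stored statistics, attains the first-order term of QML. The burn-in is polynomial in the order and in the inverse of the information per observation.

**Organization.** Section 2 presents the model and the algorithm. Section 3 states the guarantees and relates them to earlier work. Section 4 specializes them to stationary and non-stationary streams. Proofs are in Appendices A and B.

## 2 Problem Formulation, Assumptions, and Methods

Fix $p,q\ge1$ and let $d=1+p+q$. We observe $X_t=\sqrt{v_t}\,\varepsilon_t$ for $1\le t\le n$, with $n\ge3$. Writing $Y_t=X_t^2$, the model is

$$
v_t=\theta^*\cdot z_t,\qquad z_t=(1,\,Y_{t-1},\dots,Y_{t-p},\,v_{t-1},\dots,v_{t-q}).\tag{1}
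$$

The initial values $Y_s,v_s$ for $s\le0$ are non-negative and unknown. We write $\theta=(\omega,\alpha,\beta)=(\omega,\varphi)$, and $\|x\|_A^2=x^\top Ax$.

Let $v_t(\theta)=\omega+\sum_i\alpha_iY_{t-i}+\sum_j\beta_jv_{t-j}(\theta)$, with the same initial values. The QML estimator minimizes $\sum_t\{Y_t/v_t(\theta)+\log v_t(\theta)\}$. In the classical theory its error is $J_n^{-1}S_n$ to first order, where

$$
g_t=\frac{\nabla v_t(\theta^*)}{v_t},\qquad \eta_t=\varepsilon_t^2-1,\qquad S_n=\sum_{t=1}^n g_t\eta_t,\qquad J_n=\sum_{t=1}^n g_tg_t^\top .
$$

The conditional excess quasi-likelihood risk of a forecast $h$ is $\ell(v_t/h)$, where $\ell(x)=x-1-\log x$. This is twice the Kullback–Leibler divergence of $N(0,v_t)$ from $N(0,h)$.

### 2.1 Assumption on the Parameter: Positivity without Stationarity

**Assumption 1.** For a known $a\in(0,1/2]$, we have $\theta^*\in\Theta=[a,1/a]^d$.

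This is a quantitative form of the usual requirement that $\theta^*$ be an interior point. It does not require $\sum_i\alpha_i+\sum_j\beta_j<1$, or even $\sum_j\beta_j<1$. By (1), every coordinate of $z_t/v_t$ lies in $[0,1/a]$.

### 2.2 Assumption on the Innovations: A Conditional Fourth Moment

Let $(\mathcal F_t)$ be a filtration to which $(\varepsilon_t)$ is adapted, with the initial values $\mathcal F_0$-measurable.

**Assumption 2.** For a known $\kappa\ge1$, we have $\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\eta_t^2\mid\mathcal F_{t-1}]\le\kappa$.

The innovations need not be independent or have a density. A fourth moment is already needed for the QML estimator to have a finite asymptotic variance.

### 2.3 The Streaming Method

Define $\psi_0=1$, $\psi_k=0$ for $k<0$, and $\psi_k(\beta)=\sum_j\beta_j\psi_{k-j}(\beta)$ for $k\geq1$. The *Perron root* $\rho(\beta)$ is the positive solution of $\sum_j\beta_j\rho^{-j}=1$. On $\Theta$ it satisfies $a\le\rho(\beta)\le1+1/a$, and induction gives $0\le\psi_k(\beta)\le\rho(\beta)^k$. Its sublevel sets are polytopes:

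$$
\Theta(\bar\rho)=\{\theta\in\Theta:\rho(\beta)\le\bar\rho\}=\Big\{\theta\in\Theta:\sum_j\beta_j\bar\rho^{-j}\le1\Big\}.
$$

The method uses constants $L,W,R,R'$, specified in Section 3.1. Let $m=L+p+q$ and $y_t=(1,Y_{t-1},\dots,Y_{t-m+1})\in\mathbb R^m$. For $t\ge m$, define the truncated variance

$$
f_t(\theta)=\sum_{k=0}^{L-1}\psi_k(\beta)\Big(\omega+\sum_i\alpha_iY_{t-k-i}\Big)=w(\theta)\cdot y_t .
$$

The coordinates of $w(\theta)$ are polynomials in $\theta$ with non-negative coefficients and degree at most $L$.

**Step 1: optimistic weighting.** For $t<m$, set $A_t=W^{-2}I$ and $b_t=0$. Write $\hat w_t=A_t^{-1}b_t$. For $t\ge m$, forecast

$$
h_t=\frac{(\hat w_{t-1}\cdot y_t)_++R\|y_t\|_{A_{t-1}^{-1}}}{1-n^{-3}},\tag{2}
$$

observe $Y_t$, and update

$$
A_t=A_{t-1}+y_ty_t^\top/h_t^2,\qquad b_t=b_{t-1}+y_tY_t/h_t^2.
$$

**Step 2: the fitting model of shortest memory.** Let $H_s=\max(h_s,\dots,h_{s-q})$. At any time $t$, consider the convex quadratic

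$$
Q_t(\theta)=\sum_{s=m+q}^{t}\frac1{H_s^2}\Big(\hat w_t\cdot y_s-\omega-\sum_i\alpha_iY_{s-i}-\sum_j\beta_j\,\hat w_t\cdot y_{s-j}\Big)^2 .\tag{3}
$$

It is determined by $\hat w_t$ and one more running matrix, $\sum_s\bar y_s\bar y_s^\top/H_s^2$, where $\bar y_s=(1,Y_{s-1},\dots,Y_{s-m-q+1})$.

Scan the values $\bar\rho=a(1+\frac1{2L})^i\le4/a$, for $i\ge0$, in increasing order. For each one, minimize $Q_t$ over $\Theta(\bar\rho)$ by the ellipsoid method, with the fixed budget described in the proof of Theorem 1. Let $\tilde\theta_t$ be the first point found with $Q_t\le4R'^2$. If there is none, take any point of $\Theta$.

**Step 3: one correction.** Put $\hat g_t=\nabla f_t(\tilde\theta_n)/h_t$ and $\hat J=\sum_{t=m}^n\hat g_t\hat g_t^\top$. Return

$$
\hat\theta_n=\tilde\theta_n+(I+\hat J)^{-1}\sum_{t=m}^n\hat g_t\,\frac{Y_t-f_t(\tilde\theta_n)}{h_t}.\tag{4}
$$

This needs no second pass. Let $D$ be the Jacobian of $w$ at $\tilde\theta_n$, and let $A'=A_n-W^{-2}I$. Then $\hat J=D^\top A'D$, and the sum in (4) equals $D^\top(b_n-A'w(\tilde\theta_n))$.

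## 3 Convergence Analysis

A GARCH process need not forget its past. The analysis rests on a weaker property that always holds: the variance filter forgets *relative to the current variance*. Write $\rho_*=\rho(\beta^*)$, $\Gamma=2q/a^2$, and $\gamma=a^4/(4q\kappa)$.

**Lemma 1.** *Under Assumptions 1 and 2, for all $0\le k<t$,*

$$
\frac{\rho_*^kv_{t-k}}{v_t}\le\Gamma\qquad\text{and}\qquad \mathbb E\Big[\frac{\rho_*^kv_{t-k}}{v_t}\Big]\le\Gamma e^{-\gamma k/2}.
$$

For GARCH$(1,1)$, product bounds of this kind appear in Lee & Hansen (1994) and Jensen & Rahbek (2004). Lemma 1 covers every order with polynomial constants.

### 3.1 Window Length $L$ and Confidence Radii $R$ and $R'$

Given $\delta\in(0,1)$, take

$$
L=\Big\lceil\frac4\gamma\log\frac{32\Gamma n^4}{\gamma\delta}\Big\rceil,\qquad W=d(2/a)^{L+1},\qquad \Lambda=m\log(1+nW^2a^{-2m}),
$$

$$
R=2+\sqrt{4\kappa\Lambda/\delta},\qquad R'=2dR/a.
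$$

Since $\psi_k\le(2/a)^k$, we have $\|w(\theta)\|\le W$ on $\Theta$.

Throughout, $K$ denotes a deterministic quantity satisfying

$$
1\le K\le\Big(\frac{d\kappa\log n}{a\delta}\Big)^{c}
$$

for an absolute constant $c$. Its value may change between occurrences.

### 3.2 Forecasting and Proper Learning

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. The running statistics take $O(m^2)$ memory and $O(m^2)$ real arithmetic operations per observation. Computing $\tilde\theta_t$ or $\hat\theta_n$ from them takes at most $K$ operations. With probability at least $1-\delta$, the following hold.*

*(i) We have $h_t\ge v_t$ for all $m\le t\le n$, and*

$$
\sum_{t=m}^n\ell(v_t/h_t)=O\big(\kappa\delta^{-1}m^5\log^3(1/a)\big).
$$

*(ii) The proper estimates are accurate both in sample and one step ahead:*

$$
\sum_{t=1}^n\Big(\frac{v_t(\tilde\theta_n)}{v_t}-1\Big)^2\le K,\qquad \sum_{t=1}^n\Big(\frac{v_t(\tilde\theta_{t-1})}{v_t}-1\Big)^2\le K .
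$$

*Over $t\ge m$, the same bounds hold with $f_t(\cdot)$ in place of $v_t(\cdot)$.*

*(iii) We have $\|\tilde\theta_n-\theta^*\|^2_{I+J_n}\le K$.*

**Sketch of proof.** By Lemma 1, $v_t$ is linear in $y_t$ up to a negligible relative error. While $h_t\ge v_t$, the weighted noise has conditional variance at most $\kappa$. This keeps the confidence ellipsoid valid, which gives $h_{t+1}\ge v_{t+1}$. Step 2 then finds a parameter that almost satisfies (1). Running its filter could amplify the remaining error exponentially. Choosing the smallest feasible Perron root prevents this, because the fitted filter then forgets almost as fast as the true one.

**Related work.** Fitting a long autoregression and then regressing on its fitted values goes back to Hannan & Rissanen (1982). See also Galrinho et al. (2019) for linear systems, and Galbraith et al. (2015) for GARCH. Weighting by an optimistic variance estimate is an idea of Zhou et al. (2021), and the determinant argument follows Lai & Wei (1982) and Abbasi-Yadkori et al. (2011).

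For ARCH models, which have no hidden recursion, online guarantees were obtained by Dahlhaus & Subba Rao (2007) and Wintenberger (2024). Deng et al. (2026) give finite-sample bounds for a nonparametric GARCH model fitted by neural regression, under a stability condition. For Gaussian GARCH, a Bayesian mixture over a grid of $\Theta$ has small regret, but the grid has size exponential in $d$.

**Accuracy without identifiability.** Theorem 1 contains no eigenvalue condition, and the lag polynomials may share roots. Since $K$ is polylogarithmic in $n$, the mean squared relative error falls below $\epsilon$ after $\tilde O(1/\epsilon)\cdot\mathrm{poly}(d,\kappa,1/a,1/\delta)$ observations.

### 3.3 Efficient Estimation

Let $\chi_n$ be the operator norm of the $(\varphi,\varphi)$ block of $(I+J_n)^{-1}$. Thus

$$
\|x_\varphi\|^2\le\chi_n\|x\|_{I+J_n}^2\quad\text{for all }x\in\mathbb R^d,\tag{5}
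$$

and $\chi_n$ is the smallest number with this property. We leave out the intercept because it cannot be estimated consistently from an explosive stream, already for GARCH$(1,1)$ (Francq & Zakoïan, 2012).

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. There are a quantity $K$ and an event of probability at least $1-\delta$ on which $\chi_n\le1/K$ implies*

$$
\big\|(I+J_n)(\hat\theta_n-\theta^*)-S_n\big\|\le K(1+n\chi_n)^2\tag{6}
$$

*and $\|\hat\theta_n-\theta^*\|_{I+J_n}\le K(1+n\chi_n)$.*

**A polynomial burn-in.** On this event, suppose $J_n\succeq\lambda nI$ with $\lambda\le1$ and $n\ge K/\lambda$. Then

$$
\big\|\hat\theta_n-\theta^*-(I+J_n)^{-1}S_n\big\|\le\frac{4K}{\lambda^3n}.
$$

In the norm $\|\cdot\|_{I+J_n}$, the remainder is at most $\epsilon$ once $n\ge16K^2/(\lambda^5\epsilon^2)$. The leading term is that of a $d$-dimensional model, although Step 1 fits $m$ coefficients.

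**Related work.** One-step corrections are due to Le Cam. For GARCH they have been applied to a moment estimator (Kristensen & Linton, 2006) and to the global minimizer of a self-weighted, non-convex criterion (Ling, 2007). Both results are asymptotic and concern stationary processes. Theorem 2 holds at finite $n$, and its starting point is computed in polynomial time without moments of the data.

## 4 Examples: Stationary, Critical, and Explosive Streams

We now bound $\chi_n$ under the classical identifiability conditions. Let $\mathcal A(\zeta)=\sum_i\alpha_i^*\zeta^i$ and $\mathcal B(\zeta)=1-\sum_j\beta_j^*\zeta^j$.

**Assumption 3.** The polynomials $\mathcal A$ and $\mathcal B$ have no common root, and $\mathbb E[|\eta_t|\mid\mathcal F_{t-1}]\ge\kappa_0>0$.

Associate with $x_\varphi=(x_\alpha,x_\beta)$ the polynomials $P_\alpha=\sum_{i=1}^px_{\alpha,i}\zeta^i$ and $P_\beta=\sum_{j=1}^qx_{\beta,j}\zeta^j$. Let $\sigma$ be the least singular value of the map from $x_\varphi$ to the coefficients of $P_\alpha\mathcal B+P_\beta\mathcal A$.

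**Proposition 1.** *Under Assumptions 1–3, we have $\sigma>0$ and*

$$
\mathbb E[n\chi_n]\le(d\kappa/a)^{O(d)}(\kappa_0\sigma)^{-2}.
$$

This worst-case verification is exponential in the order. Theorem 1 does not use it, and Theorem 2 is polynomial in the order and in $n\chi_n$ itself. For GARCH$(1,1)$, the map has matrix $\left(\begin{smallmatrix}1&0\\-\beta^*&\alpha^*\end{smallmatrix}\right)$. Hence $\sigma\ge a^2/2$, and the bound is polynomial and uniform over $\Theta$.

**Corollary 1.** *Fix a model satisfying Assumptions 1–3, and run the method with $\delta=1/\log n$. Let $r_n=\hat\theta_n-\theta^*-(I+J_n)^{-1}S_n$. For an absolute constant $c$:*

*(i) In every regime, including the critical one, $\|\hat\varphi_n-\varphi^*\|=O_P(n^{-1/2}\log^cn)$.*

*(ii) Suppose the innovations are i.i.d. and the process is a causal, strictly stationary, ergodic solution of (1). Then $J_n/n\to J\succ0$ in probability, $\|r_n\|=O_P(n^{-1}\log^cn)$, and*

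$$
\sqrt n(\hat\theta_n-\theta^*)\Rightarrow N\big(0,(\mathbb E\varepsilon_1^4-1)J^{-1}\big).
$$

*(iii) If $\liminf_t t^{-1}\log v_t>0$ almost surely, then $\|(r_n)_\varphi\|=O_P(n^{-1}\log^cn)$.*

The limit in (ii) is that of the QML estimator (Francq & Zakoïan, 2004). For Gaussian innovations, its covariance is the inverse Fisher information. Stationary integrated models, whose observations have infinite variance, are included.

## 5 Conclusions and Future Work

GARCH models with positive coefficients can be learned properly, in one pass and in polynomial time, with the first-order accuracy of QML. Optimistic weights remove the need for moments of the data, and the Perron root reduces the non-convex search to one dimension.

**Future perspectives.** (a) Our constants deteriorate as coefficients approach zero, so over-specified orders are not covered. (b) The regret is $O(\log^5n)$, and the degree of $K$ has not been optimized; one would hope for $O(d\log n)$. (c) The method uses the horizon and exact real arithmetic, and we have not studied its numerical behavior. (d) In the critical regime we prove the rate in Corollary 1(i), but not that the remainder $(r_n)_\varphi$ is negligible.

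## A Proofs

We first control the truncation, then the weighted regression, and finally Steps 2 and 3. We repeatedly use two standard consequences of the matrix determinant lemma. If $B\succ0$ and $B'=B+xx^\top$, then

$$
\|x\|^2_{B'^{-1}}\le\log\frac{\det B'}{\det B},\qquad \min\{1,\|x\|^2_{B^{-1}}\}\le2\log\frac{\det B'}{\det B}.\tag{7}
$$

**Proof of Lemma 1.** Drop the stars. Define

$$
c_j=\sum_{i=j+1}^q\beta_i\rho^{j-i},\qquad U_t=\sum_{j=0}^{q-1}c_jv_{t-j}.
$$

Then $c_0=1$, $c_q=0$, and $\rho c_j=\beta_{j+1}+c_{j+1}$. Consequently,

$$
U_{t+1}=\rho U_t+\omega+\sum_i\alpha_iY_{t+1-i}.
$$

If $\rho\le1$, then $c_j\le\rho^j\le1$. If $\rho>1$, then $c_j\le q/a$. Since $\sum_{j=1}^qv_{t-j}\le v_t/a$, we obtain $v_t\le U_t\le\Gamma v_t$ for $t\ge1$. With $\alpha_1\ge a$ and $\rho\le2/a$, this gives

$$
U_{t+1}\ge\rho U_t+av_t\varepsilon_t^2\ge\rho U_t(1+\gamma\varepsilon_t^2).
$$

It follows that

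$$
\frac{\rho^kv_{t-k}}{v_t}\le\Gamma\frac{\rho^kU_{t-k}}{U_t}\le\Gamma\prod_{s=t-k}^{t-1}\frac1{1+\gamma\varepsilon_s^2}.
$$

Each factor is at most one. By $(1+x)^{-1}\le1-x+x^2$, its conditional mean is at most $1-\gamma+2\kappa\gamma^2\le1-\gamma/2$. ∎

Let $\Theta^\circ=\Theta(e^{1/L}\rho_*)$. Put $\pi_k=e\Gamma$ for $k<L$ and $\pi_k=n^{-3}$ otherwise, so that $\sum_{k<n}\pi_k\le K$. For $t\ge m$, write $\tau_t=v_t-f_t(\theta^*)$ and $\bar g_t=\nabla f_t(\theta^*)/v_t$.

**Lemma 2.** *On an event $E_1$ of probability at least $1-\delta/4$, the following hold for all $\theta\in\Theta^\circ$ and $t\le n$.*

*(a) For $0\le k<t$, we have $\psi_k(\beta)v_{t-k}\le\pi_kv_t$.*

*(b) For $t\ge m$, we have $0\le\tau_t\le n^{-3}v_t$ and $0\le v_t(\theta)-f_t(\theta)\le a^{-2}n^{-3}v_t$.*

*(c) We have $\|g_t\|\le K$. For $t\ge m$, also $\|g_t-\bar g_t\|\le Kn^{-2}$.*

**Proof.** Let $E_1$ be the event that

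$$
\sum_{k=L}^{t-1}e^{k/L}\rho_*^k\,v_{t-k}/v_t\le n^{-3}\quad\text{for all }t\le n.
$$

Since $1/L\le\gamma/4$, Lemma 1 bounds the mean of each sum by $(8\Gamma/\gamma)e^{-\gamma L/4}\le\delta/(4n^4)$. Markov's inequality and a union bound give the stated probability. Claim (a) follows from $\psi_k(\beta)\le e^{k/L}\rho_*^k$ and Lemma 1.

For (b), solve the recursion:

$$
v_t(\theta)=\sum_{k=0}^{t-1}\psi_k(\beta)\iota_{t-k}(\theta),\qquad \iota_s(\theta)=\omega+\sum_i\alpha_iY_{s-i}+\sum_{j=s}^q\beta_jv_{s-j}.
$$

For $t\ge m$, the terms with $k<L$ sum to $f_t(\theta)$. Moreover, $0\le\iota_s(\theta)\le\theta\cdot z_s$. This last quantity equals $v_s$ at $\theta^*$ and is at most $a^{-2}v_s$ on $\Theta$. Hence (b) holds on $E_1$.

For (c), a polynomial $F$ with non-negative coefficients satisfies

$$
0\le\partial_iF(\theta)\le(\deg F/a)\,F(\theta)\quad\text{on }\Theta.\tag{8}
$$

For $t<m$, apply this to $v_t(\cdot)$, which has degree at most $t$. For $t\ge m$, apply it to $f_t$ and to $v_t(\cdot)-f_t$. Both have non-negative coefficients, and their degrees are at most $L$ and $n$. ∎

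For $t\ge m$, define

$$
x_t=\frac{y_t}{h_t},\qquad \xi_t=\frac{v_t\eta_t}{h_t},\qquad M_t=\sum_{s=m}^tx_s\xi_s,\qquad e_t=1-\frac{v_t}{h_t}.
$$

Also write $w^*=w(\theta^*)$.

**Lemma 3.** *On an event $E_2\subseteq E_1$ of probability at least $1-\delta/2$, for all $m\le t\le n$,*

$$
h_t\ge v_t,\qquad \|M_t\|_{A_t^{-1}}\le R,\qquad \|\hat w_t-w^*\|_{A_t}\le R.
$$

*On the same event, $\sum_{t=m}^ne_t^2\le17R^2\Lambda$ and $\log(h_t/v_t)=O(m\log(1/a))$.*

**Proof.** Let $T$ be the first $t\in[m,n]$ with $h_t<v_t$, and let $T=n+1$ if there is none. Both $h_t$ and $v_t$ are predictable, so $\{t<T\}\in\mathcal F_{t-1}$.

By (1), $1\le v_t/a$, and $Y_{t-j}\le a^{-j}v_t$ for $1\le j<m$. Hence $\|x_t\|^2\le ma^{-2m}$ for $t<T$. The arithmetic–geometric mean inequality gives

$$
\Lambda_t:=\log\frac{\det A_t}{\det A_{m-1}}\le\Lambda\qquad(t<T).
$$

Let $Z_t=\|M_t\|^2_{A_t^{-1}}$, with $Z_{m-1}=0$. The matrix $A_t$ is predictable and dominates $A_{t-1}$. Expanding the square and using (7), on $\{t<T\}$ we get

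$$
\mathbb E[Z_t\mid\mathcal F_{t-1}]\le Z_{t-1}+\kappa\|x_t\|^2_{A_t^{-1}}\le Z_{t-1}+\kappa(\Lambda_t-\Lambda_{t-1}).
$$

Thus $Z_t+\kappa(\Lambda-\Lambda_t)$, stopped at $T-1$, is a non-negative supermartingale starting at $\kappa\Lambda$. By Ville's inequality, with probability at least $1-\delta/4$ we have $Z_t\le4\kappa\Lambda/\delta$ for all $t<T$. Let $E_2$ be the intersection of this event with $E_1$.

The regression error is

$$
\hat w_t-w^*=A_t^{-1}\Big(M_t+\sum_{s=m}^tx_s\frac{\tau_s}{h_s}-W^{-2}w^*\Big).
$$

On $E_2$, for $m-1\le t<T$, its $A_t$-norm is therefore at most

$$
\sqrt{Z_t}+\Big(\sum_{s=m}^t\tau_s^2/h_s^2\Big)^{1/2}+1\le R.
$$

If $T\le n$, this bound at time $T-1$ and (2) give $h_T\ge f_T(\theta^*)/(1-n^{-3})\ge v_T$, a contradiction. Hence $T=n+1$.

The confidence bound also gives

$$
(1-n^{-3})h_t\le v_t+2R\|y_t\|_{A_{t-1}^{-1}}.\tag{9}
$$

Therefore $0\le e_t\le n^{-3}+2R\|x_t\|_{A_{t-1}^{-1}}$. By (2), $\|x_t\|_{A_{t-1}^{-1}}\le1$, so (7) yields $\sum e_t^2\le2n^{-5}+16R^2\Lambda$. The last claim follows from (9) and $\|y_t\|_{A_{t-1}^{-1}}\le W\sqrt m\,a^{-m}v_t$. ∎

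**Proof of Theorem 1.** The running statistics, including $A_t^{-1}$, are maintained by rank-one updates. This gives the streaming costs. We work on $E_2$.

*Forecasts.* If $e_t\le1/2$, then $\ell(1-e_t)\le e_t^2$. Otherwise $\ell(1-e_t)\le4e_t^2\log(h_t/v_t)$. Since $\Lambda=O(m^2\log(1/a))$ and $R^2=O(\kappa\Lambda/\delta)$, Lemma 3 proves (i).

*The quadratic program.* Fix $t$ and let $o_s=\hat w_t\cdot y_s-v_s$. By Lemmas 2 and 3,

$$
\Big(\sum_{s=m}^to_s^2/h_s^2\Big)^{1/2}\le R+1\le2R.
$$

The residual in (3) equals $-(\theta-\theta^*)\cdot z_s+o_s-\sum_j\beta_jo_{s-j}$. Since $H_s\ge h_{s-j}$ for $0\le j\le q$, every $\theta\in\Theta$ satisfies

$$
\bigg|\sqrt{Q_t(\theta)}-\Big(\sum_{s=m+q}^t\frac{((\theta-\theta^*)\cdot z_s)^2}{H_s^2}\Big)^{1/2}\bigg|\le2R(1+q/a)\le R'.\tag{10}
$$

In particular, $Q_t(\theta^*)\le R'^2$, and $Q_t\le Kn$ on $\Theta$.

The grid contains a point $\rho^\circ$ between $(1+\frac1{2L})\rho_*$ and $(1+\frac1{2L})^2\rho_*$. The polytope $\Theta(\rho^\circ)$ contains $\theta^*$ and lies in $\Theta^\circ$. It also contains every $\theta\in\Theta$ with all $\beta_j\le a(1+\frac1{2L})$, and hence a ball of radius $a/(4L)$.

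Suppose a convex body contains a ball of radius $r_1$ and lies in a known ball of radius $r_2$. The ellipsoid method minimizes a convex function bounded by $B\geq1$ over this body, to accuracy one, in $O(d^2\log(2Br_2/r_1))$ iterations (Bubeck, 2015, Theorem 2.4). We use this budget at every grid point, with $B=Kn$, $r_1=a/(4L)$, and $r_2=\sqrt d/a$.

The scan therefore stops at or before $\rho^\circ$. Hence $\tilde\theta_t\in\Theta^\circ$ and $Q_t(\tilde\theta_t)\le4R'^2$. There are $O(L\log(1/a))$ grid points, so Step 2 costs at most $K$ operations. So does Step 3, since $w$ and its Jacobian follow from the recursion for $\psi_k$.

*Equation error.* Let $u_t=\tilde\theta_t-\theta^*$ and $G_t=\sum_{s\le t}z_sz_s^\top/v_s^2$. By (10),

$$
\sum_{s=m+q}^t(u_t\cdot z_s)^2/H_s^2\le9R'^2.
$$

Call $s$ exceptional if $s<m+q$, if $s=t+1$, or if $e_{s-j}>1/2$ for some $0\le j\le q$. By Lemma 3, there are at most $K$ exceptional indices. For these we use $|u_t\cdot z_s|\le a^{-2}v_s$. For all others, $H_s\le2v_s/a$. Hence

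$$
\|u_t\|^2_{I+G_s}\le K\qquad\text{for }s\le\min(t+1,n).\tag{11}
$$

Put $\lambda_s=\|z_s/v_s\|_{(I+G_s)^{-1}}$. In the range of (11), we have $|u_t\cdot z_s|/v_s\le K\lambda_s$. By (7), $\sum_{s\le n}\lambda_s^2\le d\log(1+n/a^2)$.

*Output error.* Subtracting the two variance recursions gives

$$
v_s(\theta)-v_s=\sum_{k=0}^{s-1}\psi_k(\beta)\,(\theta-\theta^*)\cdot z_{s-k}.\tag{12}
$$

Since $\tilde\theta_t\in\Theta^\circ$, Lemma 2(a) shows that, for $s\le\min(t+1,n)$,

$$
\Big|\frac{v_s(\tilde\theta_t)}{v_s}-1\Big|\le K\sum_{k<s}\pi_k\lambda_{s-k}.
$$

The right side does not depend on $t$. By Young's convolution inequality, the sum of its squares over $s$ is at most $K$. Taking $t=n$ and $t=s-1$ proves (ii). Lemma 2(b) gives the version with $f_t$.

Finally, (12) implies $g_s=\sum_{k<s}\psi_k(\beta^*)z_{s-k}/v_s$. The same convolution bound gives $J_n\preceq KG_n$, so (iii) follows from (11). ∎

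**Proof of Theorem 2.** Work on $E_2$. Write $u=\tilde\theta_n-\theta^*$, $\Delta=\hat\theta_n-\theta^*$, and $N=1+n\chi_n$. By (5) and Theorem 1(iii), the condition $\chi_n\le1/K$ ensures $\|u_\varphi\|\le a/L$ when $K$ is large enough.

*A local norm.* The intercept of $\tilde\theta_n$ need not be accurate, so we measure it separately. Let

$$
\mu_t(x)=\|x_\varphi\|+|x_\omega|(g_{t,\omega}+1/n).
$$

By Lemma 2(c), $|g_t\cdot x|\le K\mu_t(x)$ and $\|x\|/n\le\mu_t(x)\le K\|x\|$. Also $|x_\omega|g_{t,\omega}\le|g_t\cdot x|+K\|x_\varphi\|$. Hence (5) yields

$$
\sum_{t\le n}\mu_t(x)^2\le KN\|x\|^2_{I+J_n},\qquad\text{and so}\qquad\sum_{t\le n}\mu_t(u)^2\le KN.\tag{13}
$$

*Curvature.* Write $f_t(\theta)=\omega P(\beta)+F_t(\varphi)$, and note that $P(\beta^*)\le v_tg_{t,\omega}$. On the segment from $\theta^*$ to $\tilde\theta_n$, we have $\varphi\le(1+1/L)\varphi^*$ coordinatewise. There, $P$ and $F_t$ are at most $e$ times their values at $\theta^*$. Applying (8) once or twice gives, for coordinates $i,j$ of $\varphi$,

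$$
\partial_\omega^2f_t=0,\qquad|\partial_\omega\partial_if_t|\le Kv_tg_{t,\omega},\qquad|\partial_i\partial_jf_t|\le Kv_t.
$$

Along the segment, therefore,

$$
|x^\top\nabla^2f_t(\theta)\,x'|\le Kv_t\,\mu_t(x)\mu_t(x').\tag{14}
$$

Set $\hat g_t=0$ and $e_t=1$ for $t<m$, and let $\bar e_t=e_t+\mu_t(u)+1/n$. For $t\ge m$, we have $\hat g_t=(1-e_t)\nabla f_t(\tilde\theta_n)/v_t$. Lemmas 2 and 3, together with (13) and (14), give

$$
|(\hat g_t-g_t)\cdot x|\le K\bar e_t\mu_t(x),\qquad\|\hat g_t\|\le K,\qquad\sum_{t\le n}\bar e_t^2\le KN.\tag{15}
$$

*The normal equation.* Since $\hat g_t=D^\top x_t$ for $t\ge m$, equation (4) can be rewritten as

$$
(I+\hat J)\Delta=u+D^\top M_n+\sum_{t=m}^n\hat g_t\nu_t,\tag{16}
$$

where

$$
\nu_t=\frac{\tau_t+f_t(\theta^*)-f_t(\tilde\theta_n)+\nabla f_t(\tilde\theta_n)\cdot u}{h_t}.
$$

Taylor's theorem and (14) give $|\nu_t|\le n^{-3}+K\mu_t(u)^2\le K$. Thus both $\sum|\nu_t|$ and $\sum\nu_t^2$ are at most $KN$.

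*The noise term.* Let $D_*$ be the Jacobian of $w$ at $\theta^*$. By (8), both $D$ and $D_*$ have norm at most $KW$. For every unit vector $x$, (13) and (14) give

$$
\|(D-D_*)x\|^2_{A_n}\le K+K\sum_t\mu_t(u)^2\le KN.
$$

Since $\|M_n\|_{A_n^{-1}}\le R$, it follows that $\|(D-D_*)^\top M_n\|\le K\sqrt N$. This bound is pathwise, so the dependence of $D$ on the whole sample causes no difficulty.

Next, $S_n-D_*^\top M_n=\sum_tk_t\eta_t$, where $k_t=g_t$ for $t<m$ and $k_t=g_t-(v_t/h_t)^2\bar g_t$ otherwise. The vectors $k_t$ are predictable. On $E_2$ they satisfy $\|k_t\|\le K(e_t+n^{-2})$, so $\sum_t\|k_t\|^2\le K_0$ for a deterministic quantity $K_0$ of the same form as $K$.

The martingale

$$
\sum_tk_t\eta_t\,\mathbf 1\Big\{\sum_{s\le t}\|k_s\|^2\le K_0\Big\}
$$

has second moment at most $\kappa K_0$. By Chebyshev's inequality, after removing a further event of probability at most $\delta/2$, we have $\|S_n-D_*^\top M_n\|\le K$. Equation (16) now gives

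$$
\|(I+\hat J)\Delta-S_n\|\le KN.\tag{17}
$$

*Replacing $\hat J$ by $J_n$.* Take the inner product of (16) with $\Delta$. We have $\|D\Delta\|_{A_n}\le K\|\Delta\|_{I+\hat J}$, so Cauchy–Schwarz gives $\|\Delta\|_{I+\hat J}\le K\sqrt N$. By (15),

$$
\|\Delta\|_{I+J_n}\le\|\Delta\|_{I+\hat J}+K\sqrt N\,\|\Delta\|\le KN,
$$

which is the second claim. Finally,

$$
(J_n-\hat J)\Delta=\sum_t(g_t-\hat g_t)(g_t\cdot\Delta)+\sum_t\hat g_t\big((g_t-\hat g_t)\cdot\Delta\big).
$$

By (13) and (15), its norm is at most

$$
K\sum_t\bar e_t\mu_t(\Delta)\le KN\|\Delta\|_{I+J_n}\le KN^2.
$$

Combining this with (17) proves (6). ∎

## B Verification of the Information Bound

**Proof of Proposition 1.** Suppose $P_\alpha\mathcal B+P_\beta\mathcal A=0$. By coprimality, $\mathcal B$ divides $P_\beta$. Since $\deg\mathcal B=q$, $\mathcal B(0)=1$, and $P_\beta(0)=0$, we get $P_\beta=0$ and then $P_\alpha=0$. Hence $\sigma>0$.

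Let $r=p+q$, and let $C$ denote quantities bounded by $(d\kappa/a)^{O(d)}$. Since $\chi_n\le1$ and $\kappa_0\sigma\le C$, we may assume $n\ge4r$. Let $\mathsf L$ be the lag operator and $\Phi=\mathcal B-\mathcal A$. Using $Y_t-v_t=v_t\eta_t$, the model gives, for $t>\max(p,q)$,

$$
\Phi(\mathsf L)v_t=\omega^*+\mathcal A(\mathsf L)(v_t\eta_t),\qquad\Phi(\mathsf L)Y_t=\omega^*+\mathcal B(\mathsf L)(v_t\eta_t).
$$

Hence, for $x\in\mathbb R^d$ and $t>2r$,

$$
\Phi(\mathsf L)(x\cdot z_t)=c_0+\sum_{k=1}^rc_kv_{t-k}\eta_{t-k}.\tag{18}
$$

Here $c_1,\dots,c_r$ are the coefficients of $P_\alpha\mathcal B+P_\beta\mathcal A$, and $|c_k|\le C\|x\|$ for $0\le k\le r$.

Every coordinate of $z_{s+1}$ is $Y_s$, $v_s$, or a coordinate of $z_s$. Thus $v_{s+1}\le da^{-2}(1+\varepsilon_s^2)v_s$, and $\mathbb E(v_{s+j}/v_s)^2\le C$ for $0\le j\le r$. In particular,

$$
V=\sum_{t=2r+1}^n\sum_{j=0}^r(v_{t-j}/v_{t-r})^2\quad\text{satisfies}\quad\mathbb EV\le Cn.
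$$

Let $s_t=\operatorname{sign}\eta_t-\mathbb E[\operatorname{sign}\eta_t\mid\mathcal F_{t-1}]$. Then $|s_t|\le2$, its conditional mean is zero, and $\mathbb E[s_t\eta_t\mid\mathcal F_{t-1}]\ge\kappa_0$.

Fix $1\le l\le r$. Multiply (18) by $s_{t-l}/v_{t-r}$ and sum over $2r<t\le n$. By Cauchy–Schwarz, the left side has absolute value at most $C\sqrt V\,\|x\|_{G_n}$. The right side equals $c_lT_l+\sum_{k=0}^rc_kZ_{lk}$, where

$$
T_l=\sum_t\frac{v_{t-l}}{v_{t-r}}\,\mathbb E[s_{t-l}\eta_{t-l}\mid\mathcal F_{t-l-1}]\ge\frac{n\kappa_0a^r}2,
$$

$$
Z_{l0}=\sum_t\frac{s_{t-l}}{v_{t-r}},\qquad Z_{lk}=\sum_t\frac{s_{t-l}v_{t-k}\eta_{t-k}}{v_{t-r}}-T_l\mathbf 1\{k=l\}\quad(k\ge1).
$$

The $t$-th summand of $Z_{l0}$ is centered given $\mathcal F_{t-l-1}$. That of $Z_{lk}$ is centered given $\mathcal F_{t-\min(k,l)-1}$. In both cases the summands are martingale differences with second moments at most $C$, so $\mathbb EZ_{lk}^2\le Cn$.

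None of these variables depends on $x$. Choosing $l$ to maximize $|c_l|$, we obtain, for all $x$ simultaneously,

$$
n\kappa_0\sigma\|x_\varphi\|\le C\Big(V+\sum_{l,k}Z_{lk}^2\Big)^{1/2}\|x\|_{I+G_n}.
$$

Finally, $z_t/v_t=g_t-\sum_j(\beta_j^*v_{t-j}/v_t)g_{t-j}$, with $g_s=0$ for $s\le0$. The coefficients in this sum lie in $[0,1]$, so $G_n\preceq(1+q)^2J_n$. Therefore

$$
(n\kappa_0\sigma)^2\chi_n\le C\Big(V+\sum_{l,k}Z_{lk}^2\Big).
$$

Taking expectations completes the proof. ∎

**Proof of Corollary 1.** With $\delta=1/\log n$, we have $K=O(\log^cn)$. Proposition 1 gives $n\chi_n=O_P(1)$. Thus the conclusions of Theorem 2 hold with probability tending to one, and

$$
\mathcal R_n:=(I+J_n)r_n=O_P(\log^cn).
$$

Claim (i) follows from (5) and the second bound of Theorem 2.

For (ii), define $g_t^\circ=\sum_{k\ge0}\psi_k(\beta^*)z_{t-k}/v_t$. By Lemma 1 and stationarity, the $L^2$ norms of its terms decay geometrically. Hence $(g_t^\circ)$ is stationary, ergodic, and square integrable, and $g_t-g_t^\circ$ tends to zero geometrically in $L^2$. The ergodic theorem gives $J_n/n\to J=\mathbb E[g_1^\circ g_1^{\circ\top}]$ in probability.

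If $x^\top Jx=0$, then (5) and $n\chi_n=O_P(1)$ force $x_\varphi=0$. Since $g^\circ_{1,\omega}>0$, also $x_\omega=0$. Thus $J\succ0$, and $r_n=O_P(n^{-1}\log^cn)$. The central limit theorem for stationary ergodic martingale differences gives

$$
S_n/\sqrt n\Rightarrow N\big(0,(\mathbb E\varepsilon_1^4-1)J\big),
$$

which proves (ii).

For (iii), block inversion of $I+J_n$ gives

$$
\|(r_n)_\varphi\|\le\chi_n\big(1+\|(J_n)_{\varphi\omega}\|\big)\|\mathcal R_n\|.
$$

On $E_1$, we have $\|(J_n)_{\varphi\omega}\|\le K\sum_tg_{t,\omega}$. By Lemma 2(c), $g_{t,\omega}\le K$ for all $t$, and $g_{t,\omega}\le W/v_t+Kn^{-2}$ for $t\ge m$.

By hypothesis, there are almost surely $\vartheta>0$ and $t_0<\infty$, not depending on $n$, such that $v_t\ge e^{\vartheta t}$ for $t\ge t_0$. Splitting the sum at $m+t_0+\vartheta^{-1}\log W$ shows that $\sum_tg_{t,\omega}=O_P(\log^cn)$. Since $\chi_n=O_P(1/n)$, claim (iii) follows after enlarging $c$. ∎
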